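\documentclass[onecolumn,prl,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{{\rm e}}

\begin{document}

\title{Upper critical dimension of diffusively coupled excitable elements under weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Excitable elements with nearest-neighbor diffusive coupling on $\mathbb Z^d$ are considered near a saddle-node bifurcation. For weak noise, the mean and the fluctuation intensity of the interspike interval that follows a synchronous spike are determined rigorously in every dimension, up to logarithmic factors. The distance $\epsilon$ from the noise-shifted threshold may be stretched-exponentially small in the inverse noise intensity when $d\ge6$, and may come within a logarithmic factor of the Ginzburg scale when $d\le5$. In this range the mean interval is of order $\epsilon^{-1/2}$. The fluctuation exponent keeps its mean-field value $5/2$ for $d\ge8$, whereas for $d\le7$ it crosses over to $5/2+d(8-d)/8$. In this sense the upper critical dimension is eight, although the Ginzburg criterion gives six.
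\end{abstract}

\maketitle

A mean-field theory of a critical phenomenon raises the question of the dimensions in which it is correct. In equilibrium, the Ginzburg criterion usually answers this question, by comparing the fluctuations in a correlation volume with the order parameter. In an excitable medium, however, a region that fires early also sends out a front, which the criterion does not see.

Ohta and Sasa \cite{OS} studied the globally coupled elements of Ref.~\cite{SK} at a distance $\epsilon$ from a collective saddle-node bifurcation. They found that the mean interspike interval diverges with the exponent $\zeta=1/2$ and its fluctuation intensity with the exponent $\gamma=5/2$, and they asked for the upper critical dimension. Iwata and Sasa developed the mean-field theory further \cite{IS2}. They also simulated a chain at threshold, found a correlation length comparable to the fluctuation of the exit time, and posed the same question \cite{IS1}. Kolton and Jagla \cite{KJ} used scaling arguments and simulations to describe the thermal rounding of the threshold in the continuum version of the model below. They explained that, at threshold, the passage time is the lower envelope of fronts emitted by the earliest nuclei. The barrier for such nuclei scales as $|\epsilon|^{(6-d)/4}$ \cite{UK,KJ,LBS}, which singles out $d=6$. We know of no earlier determination of $\gamma$ as a function of $d$, rigorous or otherwise.

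In this paper we determine both exponents on $\mathbb Z^d$, for diffusive coupling, weak noise, and the first interval after a synchronous spike, in the range of $\epsilon$ specified below. The main result is that $\gamma=5/2$ holds throughout this range if and only if $d\ge8$. The proof uses no perturbation series, and the shifted threshold is never computed.

\paragraph{Model:}

Fix $d\ge1$ and $K>0$. We consider real phases $\phi_x$, $x\in\mathbb Z^d$, that obey
\begin{equation}
d\phi_x=\Big[\omega-\sin\phi_x+K\sum_{y\sim x}(\phi_y-\phi_x)\Big]dt+\sqrt{2T}\,dB_x,
\qquad \phi_x(0)=-\pi/2 .
\label{model}
\end{equation}
The sum is over nearest neighbors, and the $B_x$ are independent standard Brownian motions. The element is that of Ref.~\cite{OS}, in time units with $h=1$. The global sine coupling is replaced by a local linear one. At $T=0$ the saddle-node bifurcation occurs at $\omega=1$, with a bottleneck at $\phi=\pi/2$. The initial condition is a synchronous spike, and the next spike is the passage through $3\pi/2$.

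\paragraph{Preliminary:}

We record the system up to a time $H$ and define the interspike interval at $x$ by
\begin{equation}
\tau_x=\frac12\int_{-1}^{1}\min\big\{H,\ \inf\{t:\phi_x(t)\ge 3\pi/2+a\}\big\}\,da .
\label{tau}
\end{equation}
The average over the detection level makes $\tau_x$ a Lipschitz function of the trajectory. In the theorem, the probability that the recording time is reached at a given site is smaller than any power of $1/H$. The quantities of interest are
\begin{equation}
I_*=\E\tau_0,\qquad \chi=\sum_{x}\Cov(\tau_0,\tau_x).
\end{equation}
Thus $\chi$ is the thermodynamic limit of $N$ times the variance of the interval averaged over $N$ elements.

We write $a\asymp b$ if $a/b$ lies between two positive constants. We write $a\approx b$ if it lies between $(\log H)^{-C}$ and $(\log H)^C$. All constants depend only on $d$ and $K$. Let
\begin{equation}
\epsilon_-(T)=
\begin{cases}
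\big(T\log^{101}(1/T)\big)^{4/(6-d)}, & d\le5,\\
\exp(-T^{-1/102}), & d\ge6 .
\end{cases}
\end{equation}

\begin{theorem}
There are $T_0,\epsilon_0>0$ and, for $0<T\le T_0$, a threshold $\omega_{\rm c}(T)$ with $|\omega_{\rm c}-1|\le T^{1/3}$, such that the following holds. If $\epsilon=\omega-\omega_{\rm c}$ lies in $[\epsilon_-(T),\epsilon_0]$ and $H=1/(T\epsilon)$, then
\begin{align}
I_*&\asymp\epsilon^{-1/2},\label{T1}\\
\chi&\approx T\epsilon^{-5/2}\max\big\{1,\ T\epsilon^{-(8-d)/4}\big\}^{d/2},\label{T2}\\
1+\Var\,\tau_0&\approx 1+T\epsilon^{-(10-d)/4}.\label{T3}
\end{align}
For $d\ge10$, relation (\ref{T2}) holds with $\asymp$.
\end{theorem}

For $d\ge8$ the maximum in (\ref{T2}) always equals one, so $\gamma=5/2$. For $d\le7$ and $\epsilon_-\le\epsilon\le T^{4/(8-d)}$ we obtain
\begin{equation}
\chi\approx T^{1+d/2}\epsilon^{-\gamma},\qquad \gamma=\frac52+\frac{d(8-d)}8 .
\end{equation}
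For example, $\gamma=27/8$, $4$ and $35/8$ for $d=1$, $2$ and $3$. For $d=6$ and $7$ the anomalous law extends down to stretched-exponentially small $\epsilon$.

The following picture, which is not part of the proof, explains these values. During an interval $I$, diffusion averages the noise over $I^{d/2}$ elements. The mean-field formula for this many elements gives a timing error $\sigma$ with
\begin{equation}
\sigma^2=TI^{5-d/2}.
\label{sigma}
\end{equation}
The Ginzburg condition $\sigma\ll I$ is automatic for $d\ge6$. However, a region that fires a time $\sigma$ early triggers all elements within a distance of order $\sigma$. This is harmless only if $\sigma\ll\sqrt I$, which is automatic for $d\ge8$. One therefore expects $\chi\approx\sigma^2\max\{\sqrt I,\sigma\}^d$, which is (\ref{T2}).

\paragraph{Theory:}

We first show that the response to a uniform perturbation is almost deterministic (steps 1 and 2). Invariance under time translation then gives a closed approximate equation for this response (steps 3 and 4). This locates the spike and gives $\zeta$ (steps 5 and 6). Finally we estimate $\chi$ (steps 7 and 8).

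\medskip\noindent\textbf{1. Conventions and tools.}
Put $u=\phi-\pi/2$, $\mu=\omega-1$, $f(u)=\mu+1-\cos u$, and $(\Delta u)_x=K\sum_{y\sim x}(u_y-u_x)$. Then
\[
du=[\Delta u+f(u)]dt+\sqrt{2T}dB,\qquad u(0)=-\pi,\qquad
\tau_x=\int_0^H\Theta\big(\max_{[0,t]}u_x\big)dt ,
\]
where $\Theta$ decreases linearly from $1$ to $0$ on $[\pi-1,\pi+1]$ and is constant elsewhere. Until step 6, $H$ is a free parameter. We set $R=\log H$ and fix a second time $H_1$ such that
\begin{equation}
H\ge1/T,\qquad 1\le H_1\le H/4,\qquad T\big(1+H_1^{3-d/2}\big)\le R^{-100}.
\label{stand}
\end{equation}
We assume that $T+|\mu|$ is small, and $o(1)$ refers to $T+|\mu|\to0$, uniformly in all other variables. A quantity is \emph{negligible} if it is $O(H^{-p})$ for every $p$. The abbreviation ``whp'' means outside an event of negligible probability. Balls refer to the graph distance $|x-y|$. We use four tools.

(a) \emph{Comparison.} Solutions increase with the initial condition and with an added drift. In particular, each $\tau_x$ decreases with the increments of $B$. Harris' inequality states that decreasing functions of independent variables are nonnegatively correlated \cite{Harris}. Applied to polygonal approximations of $B$, it gives $\Cov(\tau_x,\tau_y)\ge0$.

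(b) \emph{Finite speed.} Suppose that $\partial_tw\le\Delta w+|w|$ in the ball of radius $\rho$ about $x$, that $w\le0$ there initially, and that $w\le M$ on its outer boundary. Then $w_x\le M\e^{Ct-\rho}$ after a time $t$. Indeed, $M\e^{Ct+|y-x|-\rho}$ is a supersolution.

(c) \emph{Removal of the noise.} Let $Z$ be the stationary solution of $dZ=(\Delta-1)Z\,dt+\sqrt{2T}dB$, with two-sided $B$. Then $\tilde u=u-Z$ satisfies
\[
|\partial_t\tilde u-\Delta\tilde u-f(\tilde u)|\le2|Z| .
\]
The field $Z$ is Gaussian with variance at most $T$. Whp, $|Z|\le\sqrt TR$ on any given space-time box of volume $H^C$.

(d) \emph{Concentration.} Let $\|h\|^2=\sum_x\int h_x(t)^2dt$. Suppose that $\Pp(\mathcal G)\ge3/4$, and that $|F(B+\int h)-F(B)|\le A\|h\|$ whenever $B\in\mathcal G$ and $\|h\|\le R$. Then, for any median $M$ of $F$,
\[
\Pp(|F-M|>As)\le C\e^{-s^2/4},\qquad 0\le s\le R .
\]
Indeed, by Gaussian isoperimetry \cite{Borell}, the shifts with $\|h\|\le s$ of a set of probability at least $1/4$ cover probability at least $1-C\e^{-s^2/4}$. Apply this to $\mathcal G\cap\{F\le M\}$ and to $\mathcal G\cap\{F\ge M\}$.

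By (c), $\E|u_x(t)|\le CH$ for $t\le H$. Apply (b) to the expected absolute difference of two solutions. It shows that the noise within distance $\rho$ of $x$ determines $\tau_x$ up to an $L^1$ error $H^C\e^{CH-\rho}$. Hence $I_*$, $\Var\,\tau_0$ and $\chi$ change negligibly if $\mathbb Z^d$ is replaced by a torus whose side $L$ is a power of two in $[H^6,2H^6]$. We work on this torus. With $N=L^d$ and $S=\sum_x\tau_x$, we have $\chi=\Var(S)/N$.

\medskip\noindent\textbf{2. Linear response.}
Let $G(t,s)$ be the propagator of $\partial_tw=\Delta w+(\sin u)w$. By the Feynman--Kac formula, $G_{xy}(t,s)$ is the expectation of
\[
\exp\Big(\int_s^t\sin u_{X_r}(r)\,dr\Big)\,1_{\{X_s=y\}},
\]
where $X$ is the walk generated by $\Delta$, run backward from $X_t=x$. In particular, the row and column sums of $G(t,s)$ lie between $\e^{-(t-s)}$ and $\e^{t-s}$.

Put $\psi(t)=G(t,0)\one$. Let $\mathbf E_{t,x}$ be the normalized Feynman--Kac expectation on $[0,t]$. Under it, $X$ is a backward Markov chain with transition probabilities $G_{xy}(t,s)\psi_y(s)/\psi_x(t)$ and generator
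\begin{equation}
(\mathcal AW)_x=K\sum_{y\sim x}\frac{\psi_y}{\psi_x}(W_y-W_x).
\label{gen}
\end{equation}
We define three continuous deterministic functions:
\begin{gather}
v(t)=2\exp\E\log\psi_0(t),\qquad m(t)=-\pi+\int_0^tv,\nonumber\\
g(t)^2=T\sup_{0\le s\le t}\int_0^t\Big(\int_a^t\frac{v(r)}{v(a)}\,(1+|r-s|+r-a)^{-d/4}dr\Big)^2da .
\label{g}
\end{gather}
They play the roles of a renormalized velocity, a renormalized phase, and a Ginzburg parameter. Let $t_*$ be the first time at which $g=R^{-4}$, or $m=1$, or $t=H_1$.

We call the noise \emph{$\eta$-balanced up to $t_1$} if, for all $0\le s\le t\le t_1$, every row sum and every column sum of $G(t,s)$ is within a factor $\e^{\eta}$ of $v(t)/v(s)$.

\begin{lemma}\label{L1}
Let the noise be $10$-balanced up to $t_1\le t_*$, and let $s\le t\le t_1$. Let $F$ be the logarithm of a row or column sum of $G(t,s)$, or let $F=\mathbf E_{t,x}\varphi(X)$ with $|\varphi|\le1$. Then the derivative of $F$ along the shift $B\mapsto B+\int h$ satisfies $|\partial_hF|\le CR^{-4}\|h\|$.
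\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\|G(t,s)\|_{\ell^1\to\ell^2}+\|G(t,s)\|_{\ell^2\to\ell^\infty}\le C\frac{v(t)}{v(s)}(1+t-s)^{-d/4}.
\label{nash}
\end{equation}
This is Nash's argument \cite{Nash}, applied to a relative entropy as in Ref.~\cite{MMP}. For $s\le r\le t$, put
\[
p(r)=G(r,s)\one,\qquad p^*(r)=G(t,r)^\top\one,\qquad W(r)=G(r,s)\delta_y/p(r).
\]
Differentiation shows that $\sum_x p^*_xp_xW_x$ is constant, and that
\[
\frac d{dr}\sum_xp_x^*p_xW_x^2=-K\sum_x\sum_{z\sim x}p_x^*p_z(W_x-W_z)^2 .
\]
All products $p^*_xp_z$ are $\asymp v(t)/v(s)$. Thus $\|W\|_1\le C$, and a quantity comparable to $\|W\|_2^2$ decreases at a rate at least $c\|\nabla W\|_2^2$. Nash's inequality on the torus reads $\|W\|_2^2\le C\ell^2\|\nabla W\|_2^2+C\ell^{-d}\|W\|_1^2$ for $1\le\ell\le L$. Since $t-s\le L^2$, it gives $\|W(t)\|_2^2\le C(1+t-s)^{-d/2}$. The same argument applies to the transpose, which proves (\ref{nash}). In addition, the row and column sums bound the norm of $G(t,s)$ on every $\ell^p$ by $Cv(t)/v(s)$.

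Next, Duhamel's formula gives $\partial_hu(r)=\sqrt{2T}\int_0^rG(r,a)h(a)da$ and, entrywise,
\[
|\partial_hG(t,s)|\le\int_s^tG(t,r)\,\mathrm{diag}\big(|\partial_hu(r)|\big)\,G(r,s)\,dr .
\]
For a row sum and a column sum, respectively, $|\partial_hF|$ is therefore at most
\[
C\sqrt T\int_0^t\!da\int_a^t\!dr\,\frac{v(r)}{v(t)}\big\|G(t,a)|h(a)|\big\|_\infty,
\qquad
C\sqrt T\int_0^t\!da\int_{\max(a,s)}^t\!dr\,\frac{v(s)}{v(r)}\big\|G(r,s)^\top G(r,a)|h(a)|\big\|_\infty .
\]
Use (\ref{nash}), applying it in the second expression to the factor with the longer time span. The integrands are then at most $C\|h(a)\|_2\,v(r)/v(a)$ times $(1+t-a)^{-d/4}$ and $(1+\max\{r-s,r-a\})^{-d/4}$, respectively. The first of these is the kernel in (\ref{g}) with $s=t$. By the Cauchy--Schwarz inequality, both expressions are at most $Cg(t)\|h\|$.

Finally, $|\partial_h\mathbf E_{t,x}\varphi|\le2\,\mathbf E_{t,x}\int_0^t|\partial_hu_{X_r}(r)|dr$. This is the quantity just estimated for a row sum with $s=0$.
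\end{proof}

\begin{lemma}\label{L2}
Whp the noise is $CR^{-3}$-balanced up to $t_*$, and for all $0\le s\le t\le t_*$, all $x$ and all $\rho\ge0$,
\begin{equation}
\sum_{y:\,|y-x|>\rho}G_{xy}(t,s)\le C\frac{v(t)}{v(s)}\exp\Big(-\frac{c\rho}{\sqrt{1+t-s}}\Big).
\label{off}
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{L1} and continuity along the segment from $B$ to $B+\int h$ give, for $t_1\le t_*$,
\begin{equation}
B\text{ is $9$-balanced up to }t_1,\quad \|h\|\le R\quad\Longrightarrow\quad B+\textstyle\int h\text{ is $10$-balanced up to }t_1 .
\label{enl}
\end{equation}
We use induction on the integer $n<t_*$. Suppose that, with probability at least $1-H^{-2}$, the noise is $1$-balanced up to $n$. This is trivial for $n=0$. Let $t_1=\min\{n+1,t_*\}$. Since $|\log\psi|\le H$ always, $|\log(v(t)/v(n))|\le3$ on $[n,t_1]$. On the same event, the noise is therefore $9$-balanced up to $t_1$.

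Take $s\le t\le t_1$ on a grid of mesh $1/H$. By (\ref{enl}), Lemma~\ref{L1} and (d), all logarithms of row and column sums are within $CR^{-3}$ of their medians, except with probability $H^C\e^{-R^2/4}$. By translation invariance, these medians do not depend on the site. Call them $M(t,s)$ for rows and $M'(t,s)$ for columns.

Rows and columns have the same total, so $M'=M+O(R^{-3})$. The identity $\psi(t)=G(t,s)\psi(s)$ gives $M(t,s)=M(t,0)-M(s,0)+O(R^{-3})$. Also $M(t,0)=\log(v(t)/2)+O(R^{-3})$. Rounding the times to the grid changes the logarithms by $O(1/H)$. Thus the noise is $CR^{-3}$-balanced up to $t_1$, with constants independent of $n$. This closes the induction.

It remains to prove (\ref{off}). The jump rates (\ref{gen}) are now bounded. Let $\xi$ be one coordinate of the displacement $X_s-X_t$, lifted to $\mathbb Z^d$. For $2^n\le2H$, let $\xi_n$ be $\xi$ truncated at $\pm R2^{n/2}$. Reflection about $x$ shows that zero is a median of $\mathbf E_{t,x}\xi_n$. By Lemma~\ref{L1} and (d), whp
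\[
|\mathbf E_{t,x}\xi_n|\le CR^{-2}2^{n/2}
\]
for all $x$, $n$ and grid times. The bounded rates extend this to all times.

Let $D_n$ be the supremum of $\mathbf E_{t,x}\xi^2$ over $x$ and $t-s\le2^n$. We have $D_0\le A_0$ for a constant $A_0\ge1$. Suppose that $D_n\le A_n2^n$ with $A_0\le A_n\le2A_0$. By Chebyshev's inequality and the strong Markov property, the probability of an excursion larger than $4(A_n2^n)^{1/2}$ within time $2^n$ is at most $1/3$, from any starting point. Iteration bounds the probability of $|\xi|>\rho$ by $C\exp(-c\rho2^{-n/2})$.

This tail bound removes the truncation, so that $|\mathbf E_{t,x}\xi|\le CR^{-2}2^{n/2}$ for $t-s\le2^n$. Splitting an interval at its midpoint now gives
\[
D_{n+1}\le2D_n+CR^{-2}2^{n/2}D_n^{1/2}.
\]
We may thus take $A_{n+1}=(1+CR^{-2})A_n$. There are only $O(R)$ values of $n$, so $A_n\le2A_0$ throughout. The tail bound therefore holds at every scale, and this is (\ref{off}).
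\end{proof}

\noindent\textbf{3. Finite perturbations and time shifts.}

\begin{lemma}\label{L3}
Let the noise be $1$-balanced up to $t_*$. Let $u'$ solve the equation of $u$ on $[s,t_1]\subset[0,t_*]$ with an added drift $p$, and put $w=u'-u$. Define
\[
\vartheta(t)=\frac{\|w(s)\|_\infty}{v(s)}+\int_s^t\frac{\|p(r)\|_\infty}{v(r)}dr,\qquad \kappa=\int_s^{t_1}\vartheta v .
\]
If $\kappa<\e^{-2}$, then $|w|\le \e^2\vartheta v$ and
\[
w(t)=\tilde G(t,s)w(s)+\int_s^t\tilde G(t,r)p(r)dr .
\]
Here $\tilde G$, and also the propagator linearized about $u'$, are entrywise within a factor $\e^{C\kappa}$ of $G$.
\end{lemma}

\begin{proof}
The function $w$ solves a linear equation whose potential differs from $\sin u$ by at most $|w|$. The same bound holds for $\sin u'-\sin u$. As long as $\int_s^t\|w\|_\infty\le1$, the Feynman--Kac formula gives $|w|\le\e^2\vartheta v$. The integral thus stays below $\e^2\kappa<1$.
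\end{proof}

Let $u^{[a]}$ be the solution started from $-\pi$ at time $a$, driven by the same noise. Starting times always belong to $T^{1/4}\mathbb Z\cap[-2H_1,2H_1]$. The law of $u^{[a]}$ is that of $u$ delayed by $a$. Whp, Lemma~\ref{L2} holds for all these solutions at once.

By (c), $u^{[a]}(a+T^{1/4})=-\pi+(2+o(1))T^{1/4}$. Since $\int_0^{t_*}v\le\pi+1$, Lemma~\ref{L3} applies to consecutive starting times with $\kappa=O(T^{1/4})$. Summing over them, we find that whp, for $a\le b\le t\le t_*+a$ and at every site,
\begin{equation}
u^{[a]}(t)-u^{[b]}(t)=(1+o(1))\int_a^bv(t-r)dr,\qquad u^{[a]}(t)=m(t-a)+o(1).
\label{shift}
\end{equation}
The second formula follows from the first by taking the last starting time $b\le t$. The error in the first formula is multiplicative. It is thus informative even when the difference is far smaller than the fluctuation of $u$ itself.

If $t_*=H_1$, then (\ref{shift}) shows that whp $\tau_x\ge H_1$ for all $x$. \emph{From now on we assume that $t_*<H_1$.}

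By (c), on bounded time intervals we have $v(t)\to2/(1+t^2)$, $m(t)\to-\pi+2\arctan t$, and $g=O(\sqrt T)$. Hence $t_*\to\infty$, and the time $t_-$ at which $m=-1$ stays bounded.

Put $Y=\log v$. For $t_-\le s\le t\le t+b\le t_*$, compare the propagators of $u$ and $u^{[b]}$ from $s+b$ to $t+b$. Their row sums are $(1+o(1))v(t+b)/v(s+b)$ and $(1+o(1))v(t)/v(s)$. Both solutions lie in $[-1-o(1),1+o(1)]$, where $\cos\ge0.53$. The Feynman--Kac formula and (\ref{shift}) therefore give
\begin{equation}
\tfrac12Q-o(1)\le Y(t+b)-Y(s+b)-Y(t)+Y(s)\le2Q+o(1),\qquad Q=\int_s^t\!\!\int_0^bv(r+a)\,da\,dr .
\label{liou}
\end{equation}
This is a deterministic statement. Lemma~\ref{L2} gives $|Y(t)-Y(s)|\le|t-s|+o(1)$, so (\ref{liou}) extends from grid values to all real $b$. The same bound and $\int_0^{t_*} v\le\pi+1$ give $v\le C$. Relation (\ref{liou}) is an approximate Liouville equation, $Y''\asymp\e^Y$. The parameter $\mu$ does not appear in it, which is why the shift of the threshold need not be known.

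\medskip\noindent\textbf{4. Passage through the bottleneck.}
Put $r_*=v(t_*)^{-1/2}$ and $I=t_*+r_*$, and define $\sigma$ by (\ref{sigma}).

\begin{lemma}\label{L4}
We have $c\le r_*=o(I)$, $m=o(1)$ on $[I/4,3I/4]$, and
\begin{equation}
v(t)\asymp(1+t)^{-2}+(I-t)^{-2},\qquad 0\le t\le t_* .
\label{prof}
\end{equation}
Moreover, $r_*\ge c\sigma R^4$. If $m(t_*)<1$, then also $r_*\le C\sigma R^5$.
\end{lemma}

\begin{proof}
Write $\Lambda=v^{-1/2}$, and let $t_0$ minimize $v$ on $[t_-,t_*]$. Then $t_0\to\infty$ and $v(t_0)\to0$.

By (\ref{liou}), all second differences of $Y$ are at least $-o(1)$. Apply this at a maximum point of $Y$ in an interval, with step equal to the distance to the nearer endpoint. It shows that $Y$ exceeds its larger endpoint value by at most $o(1)$. Thus, up to $o(1)$, $Y$ decreases before $t_0$ and increases after $t_0$.

For $t\ge t_0$, use the lower bound in (\ref{liou}) at the three points $t$, $t+2\Lambda(t)$ and $t+4\Lambda(t)$. It gives $Y(t+4\Lambda(t))\ge Y(t)+2-o(1)$, unless the last point exceeds $t_*$. Hence $\Lambda$ at least halves at each such step, and $t_*-t\le8\Lambda(t)$. It follows that $\Lambda(s)\ge c(t-s+\Lambda(t))$ for $t_0\le s\le t$. The same argument works to the left of $t_0$, where it gives $t-t_-\le8\Lambda(t)$. On both sides we obtain
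\begin{equation}
\Big|\int_{t_0}^tv\Big|\le C/\Lambda(t).
\label{intv}
\end{equation}
Taking $t$ large and fixed in (\ref{intv}) shows that $m(t_0)=o(1)$.

We claim that $v(t_*)/v(t_0)\to\infty$. If $m(t_*)=1$, then (\ref{intv}) gives $v(t_*)\ge c$, and the claim follows. Otherwise $g(t_*)=R^{-4}$. For $s,a\le t_*$,
\[
\int_0^{t_*}(1+|r-s|+|r-a|)^{-d/4}dr\le CR\big[(1+|s-a|)^{1-d/4}+t_*^{1-d/4}\big].
\]
Hence, if $v(r)/v(a)$ is replaced by $1$ in (\ref{g}) at $t=t_*$, the result is at most
\begin{equation}
CR^3T\big(1+H_1^{3-d/2}\big)\le CR^{-97}.
\label{flat}
\end{equation}
Since $v(r)/v(a)\le Cv(t_*)/v(t_0)$ for $a\le r$, the claim follows in this case too.

We next show that $Y$ cannot vary too quickly. Let $b_0$ be maximal such that $Y\le Y(t_0)+1$ on $[t_0-b_0,t_0+b_0]$. This interval is interior to $[t_-,t_*]$, by the claim and because $v(t_-)\asymp1$. The upper bound in (\ref{liou}) gives $1\le Cb_0^2v(t_0)+o(1)$. Thus $b_0\ge c\Lambda(t_0)$.

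Suppose that $t\ge t_0$, $b>0$ and $Y(t+b)=Y(t)+1$. We show that $b\ge c\Lambda(t)$. This is clear if $b\ge b_0$. If $b<b_0$, use (\ref{liou}) with $s=t_0-b$, together with (\ref{intv}):
\[
1-o(1)\le2b\int_{t_0-b}^{t+b}v\le C\big(b/\Lambda(t)\big)^2+Cb/\Lambda(t).
\]
This again gives $b\ge c\Lambda(t)$.

Consequently, for $t\ge t_0$, either $\Lambda(t)\le Cr_*$ or $t_*-t\ge c\Lambda(t)$. So $\Lambda(t)\asymp I-t$ on $[t_0,t_*]$. The mirror argument gives $\Lambda(t)\asymp1+t$ on $[0,t_0]$. At $t_0$ these two estimates give $t_0\asymp I-t_0\asymp I$. This proves (\ref{prof}) and the assertions preceding it.

In (\ref{g}), take $s=t=t_*$, and keep only $a\in[I/3,I/2]$ and $r\ge I/2$. This gives $g(t_*)\ge c\sigma/r_*$, and hence $r_*\ge c\sigma R^4$.

For the reverse bound, (\ref{prof}) gives $v(r)/v(a)\le C(I-a)^2/(I-r)^2$. The part of the inner integral in (\ref{g}) with $I-r\ge(I-a)/2$ is covered by (\ref{flat}). The remaining part is at most $C(I-a)^{2-d/4}/r_*$. Therefore
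\[
g(t_*)^2\le CR^{-97}+CTr_*^{-2}\int_{r_*}^I\rho^{4-d/2}d\rho\le CR^{-97}+CR\,\sigma^2/r_*^2 .
\]
If $m(t_*)<1$, the left side equals $R^{-8}$, and so $r_*\le C\sigma R^5$.
\end{proof}

\noindent\textbf{5. The spike.}
Whp, at all sites,
\begin{equation}
-o(1)\le u(t)\le2\pi+o(1),\qquad I/2\le t\le5I/4 .
\label{strip}
\end{equation}
For the lower bound, use $u\ge u^{[b]}$ with $b$ close to $t-I/2$. For the upper bound, take $b$ close to $3I/4$. Then $u(b)\le\pi$, so periodicity gives $u\le u^{[b]}+2\pi$ afterwards. In both cases, (\ref{shift}) and Lemma~\ref{L4} complete the argument.

\begin{lemma}\label{L5}
There are $\delta\in(0,1)$ and $C$ such that whp the following holds for all sites $x,y$ and all $t\ge I/2+1$. If $u_y(t)\ge2\pi-\delta$, then $\tau_x\le t+C|x-y|$, provided that the right side is at most $5I/4$. In fact, $u_x$ exceeds $\pi+1$ by that time.
\end{lemma}

We say that $u$ \emph{ignites} at $(t,y)$ if $u_y(t)\ge2\pi-\delta$.

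\begin{proof}
On $\mathbb R^d$, let $U(x)=5(\e^{-\|x\|_2^2/M^2}-\eta)$, with $\eta=\e^{-d-3}$ and $M$ a large constant. Consider the ball $\{U\ge-\eta\}$. Where $\|x\|_2^2\ge dM^2$ in this ball, $\Delta U\ge cM^{-2}$. In the rest of it, $1-\cos U\ge c$ and $\Delta U=O(M^{-2})$. Thus $\Delta U+1-\cos U$ has a positive lower bound on the ball.

A translate of $U$ whose center moves at a small constant speed is therefore a strict subsolution of the equation for $\tilde u$ in (c), wherever $U\ge-\eta$. By (\ref{strip}), it cannot touch $\tilde u$ anywhere else. So, if it starts below $\tilde u$, it stays below.

By (c) and (\ref{strip}), $p=2\pi+o(1)-\tilde u$ is nonnegative and satisfies $\partial_tp\ge\Delta p-p-o(1)$. The heat kernel at time one is positive. Hence $p_y(t)\le\delta+o(1)$ implies $p(t-1)\le C(M)\delta+o(1)$ on the above ball centered at $y$. For small $\delta$ it follows that $\tilde u(t-1)>U(\cdot-y)$ everywhere. Now move the center from $y$ to $x$, and note that $U(0)>4.9>\pi+1$.
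\end{proof}

We shall compare $u$ with a delayed reference solution $u^\circ$. Let $\psi^\circ$ and $\mathcal A^\circ$ be defined from $u^\circ$ as in step 2. If $u^\circ+w$ is another solution, then $W=w/\psi^\circ$ satisfies
\begin{equation}
\partial_tW=\mathcal A^\circ W+\psi^\circ q(\psi^\circ W)W^2,\qquad q(w)=\int_0^1(1-s)\cos(u^\circ+sw)ds .
\label{ric}
\end{equation}
The function $q$ is $1$-Lipschitz, and equals $(1-\cos w)/w^2$ when $u^\circ=0$. We can thus fix $\delta'\in(0,\delta/2)$ such that $q\ge c$ for $|u^\circ|\le\delta'$ and $0\le w\le2\pi-\delta/2$. There are two cases.

\emph{Case A:} $m(t_*)\ge\delta'/2$. Then $r_*\le C$ by (\ref{intv}), and $\sigma\le CR^{-4}$ by Lemma~\ref{L4}.

\emph{Case B:} $m(t_*)<\delta'/2$. Then $c\sigma R^4\le r_*\le C\sigma R^5$. This case does not occur for $d\ge10$, since there $\sigma\le\sqrt T\le R^{-50}$ while $r_*\ge c$.

\begin{lemma}\label{L6}
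Whp every $u_x$ stays below $2$ until $t_*$, and exceeds $\pi+1$ by time $t_*+Cr_*$. In particular, $I_*=I+O(r_*)$ and $\Var\,\tau_0\le Cr_*^2$.
\end{lemma}

\begin{proof}
The first assertion follows from (\ref{shift}). In Case A we have $u(t_*)\ge\delta'/3$, and (c) gives the second.

In Case B we use Kaplan's blow-up argument \cite{Kaplan}. Take $u^\circ=u^{[j]}$, with $j$ close to $C_1r_*$ and $C_1$ large. On $[t_*,t_*+j]$ we have $|u^\circ|\le\delta'$ and $\psi^\circ(t)\asymp v(t-j)$. Let $w=u-u^\circ\ge0$. By (\ref{shift}) and (\ref{prof}), $W(t_*)\ge cj^2/r_*$.

Run the chain $\mathcal A^\circ$ backward from $(t_*+j,x)$, and kill it when it leaves the ball of radius $Cj$ about $x$. Its rates are bounded, so it survives until $t_*$ with probability at least $1/2$. Let $P(t)$ be the expectation of $W_{X_t}(t)$ on the event of survival until $t$.

Suppose that $u$ does not ignite in this ball during $[t_*,t_*+j]$. Then (\ref{ric}), $W\ge0$ and Jensen's inequality give $P'\ge c\,v(t-j)P^2$. Hence
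\[
Cr_*/j^2\ge1/P(t_*)\ge c\int_{t_*-j}^{t_*}v\ge c/r_* .
\]
The constants do not depend on $C_1$, so this is false for large $C_1$. Thus $u$ ignites in the ball, and Lemma~\ref{L5} applies.
\end{proof}

\noindent\textbf{6. The threshold and the exponent $\zeta$.}
We integrate a difference inequality in $\mu$, in the spirit of Ref.~\cite{AN}. Suppose that $I_*(\mu)\le H_1/2$, which forces $t_*<H_1$. Add the uniform drift $\alpha I^{-2}$, where $\alpha$ is a small constant, and call the new solution $u'$. By (\ref{prof}), Lemma~\ref{L3} applies on $[0,3I/4]$ with $\kappa\le C\alpha$. It shows that whp $u'\le u+o(1)$ on this interval, and that
\[
u'(I/2)\ge u(I/2)+c\alpha I\,v(I/2).
\]
By (\ref{shift}) and (a), $u'\ge u^{[-b]}$ after time $I/2$, for some $b\asymp\alpha I$. Since $I_*=(1+o(1))I$, we conclude that
\begin{equation}
\tfrac12\le I_*(\mu+\alpha I^{-2})/I_*(\mu)\le1-c .
\label{iter}
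\end{equation}

To define the threshold, choose
\[
\begin{array}{lll}
H=T^{-10}, & H_1=(2TR^{100})^{-2/(6-d)} & (d\le5),\\
H=\exp(T^{-1/101}),\quad & H_1=H/4 & (d\ge6).
\end{array}
\]
These values satisfy (\ref{stand}). By (c), $I_*>H_1/2$ at $\mu=-T^{1/3}$, while $I_*\le CT^{-1/6}<H_1/2$ at $\mu=T^{1/3}$. By continuity, there is a $\mu_{\rm c}$ between these values with $I_*(\mu_{\rm c})=H_1/2$. Set $\omega_{\rm c}=1+\mu_{\rm c}$.

Starting from $\mu_0=\mu_{\rm c}$, put $\mu_{n+1}=\mu_n+\alpha I(\mu_n)^{-2}$ for as long as $\mu_n$ is small. By (\ref{iter}), $I_*(\mu_n)^{-2}$ grows geometrically. Hence $\mu_n-\mu_{\rm c}\asymp I_*(\mu_n)^{-2}$ for $n\ge1$. Monotonicity in $\mu$ gives $I_*\asymp\epsilon^{-1/2}$ for $CH_1^{-2}\le\epsilon\le\epsilon_0$. This range contains $[\epsilon_-,\epsilon_0]$.

In that range, $1/(T\epsilon)$ is smaller than the above $H$ and much larger than $I_*$. By Lemma~\ref{L6}, lowering the recording time to $1/(T\epsilon)$ changes $I_*$ negligibly. This proves (\ref{T1}).

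From now on, $H=1/(T\epsilon)$ and $H_1=C'\epsilon^{-1/2}$, with $C'$ large. The definition of $\epsilon_-$ ensures (\ref{stand}). By (\ref{T1}), $t_*<H_1$ and $I\asymp\epsilon^{-1/2}$. Relation (\ref{T2}) becomes
\begin{equation}
\chi\approx\sigma^2\max\{\sqrt I,\sigma\}^d .
\label{goal}
\end{equation}

\noindent\textbf{7. The mean-field lower bound and the upper bounds.}

\begin{lemma}\label{L7}
In both cases, $\chi\ge cTI^5$. In Case A, $\chi\le CTI^5$. In Case B,
\[
\chi\le C\rho^d\,\Var\,\tau_0,\qquad \rho=R^2(\sqrt I+r_*).
\]
\end{lemma}

\begin{proof}
\emph{Lower bound.} Let $u'$ have the added uniform drift $\lambda=(T/NI)^{1/2}$ during $[I/3,I/2]$, and let $\tau'_x$ be its intervals. The Girsanov density of this change has second moment $\e^{1/12}$. By the Cauchy--Schwarz inequality,
\[
N(I_*-\E\tau'_0)\le(\Var\,S)^{1/2}.
\]
Lemma~\ref{L3} gives $u'(I/2)\ge u(I/2)+c\lambda I^3v(I/2)$ whp.

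We compare $u'$ with an advance in time by $b=c'\lambda I^3$. This may be finer than the grid of starting times, so we construct it by rescaling. Let $\hat u$ have its drift multiplied by $1+b$ and its noise by $\sqrt{1+b}$ during $[0,1]$, and let it obey the original equation afterwards. For $t\ge1$, $\hat u(t)$ has the law of $u(t+b)$ as a process.

Gronwall's inequality gives $|\hat u(1)-u(1)|\le Cb$ whp. Then Lemma~\ref{L3} gives $\hat u\le u+Cbv$ on $[1,I/2]$. For small $c'$ it follows that $\hat u\le u'$ after $I/2$. Hence $\E\tau'_0\le I_*-b$, up to a negligible term. Therefore $\chi\ge Nb^2/2\ge cTI^5$.

\emph{Case A.} By Lemma~\ref{L6}, whp $S$ equals
\[
\tilde S=Nt_*+\sum_x\int_{t_*}^{t_*+C}\Theta\big(\max_{[t_*,t]}u_x\big)dt .
\]
For a $10$-balanced noise and $t\in[t_*,t_*+C]$, the column sums and (\ref{prof}) give
\[
\|\partial_hu(t)\|_1\le C\sqrt T\,I^2\int_0^t\|h(a)\|_1da\le C(TNI^5)^{1/2}\|h\| .
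\]
The linearized equation gives the same bound for $\int_{t_*}^{t_*+C}\|\partial_t\partial_hu\|_1dt$, and hence for $\sum_x\sup_t|\partial_hu_x(t)|$. By (\ref{enl}), tool (d) applies to $\tilde S$ with $A=C(TNI^5)^{1/2}$. Integrating the tail bound gives $\chi\le CTI^5$.

\emph{Case B.} Resample the noise outside the ball of radius $\rho$ about the origin, and denote the results by $u'$ and $\tau'_0$. It suffices to show that $\E|\tau_0-\tau_0'|$ is negligible. Indeed, $\tau_0$ is then negligibly far in $L^1$ from its conditional expectation given the noise in the ball. The covariances at distance greater than $2\rho$ are therefore negligible. Each of the others is at most $\Var\,\tau_0$, and negligible terms are absorbed because $\chi\ge cT$.

Outside the ball, interpolate between $B$ and its independent copy $B'$ by $B\cos\alpha+B'\sin\alpha$. Let $\alpha$ range over a grid of mesh $\asymp H^{-10}$ in $[0,\pi/2]$. Each of these noises has the law of $B$, so whp all of them satisfy Lemma~\ref{L2}.

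Let $\xi$ be $\sqrt{2T}$ times the difference of two consecutive noises. Whp $|\xi|\le H^{-9}$. Subtracting $\xi$ from the second solution turns the change of noise into an added drift. This drift is $O(H^{-9})$ and vanishes in the ball of radius $\rho-1$. Apply Lemma~\ref{L3} and (\ref{off}), and sum over the grid. We obtain $|u'-u|\le H^C\e^{-cR^2}$ in the ball of radius $\rho/2$, up to time $t_*$.

Let $u''$ be the solution with the original noise and the parameter $\mu+H^{-p}$, for a fixed $p$. Then $u''\ge u$ and $u''(t_*)\ge u(t_*)+H^{-p}/2$. By (b), $u'_0\le u''_0$ until time $t_*+Cr_*$, up to a negligible error. By Lemma~\ref{L6}, whp $\tau_0'\ge\tau_0''$ up to a negligible error. Since $\tau_0$ and $\tau_0'$ have the same law,
\[
\E|\tau_0-\tau_0'|=2\E(\tau_0-\tau_0')_+\le2\E(\tau_0-\tau_0'')+\text{negligible}.
\]
By Girsanov's formula, the laws of $u$ and $u''$ on $[0,H]$ differ by at most $H^{C-p}$ in total variation. As $p$ is arbitrary, the claim follows.
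\end{proof}

In Case A, Lemmas~\ref{L6} and \ref{L7} prove the remaining statements of the theorem, including that for $d\ge10$. In Case B, they give the upper bounds in (\ref{goal}) and (\ref{T3}). They also show that the lower bound in (\ref{goal}) implies the one in (\ref{T3}). Since $TI^5=\sigma^2I^{d/2}$, only the following statement remains.

\medskip\noindent\textbf{8. Fluctuations amplified by fronts.}

\begin{lemma}\label{L8}
If $\sigma^2\ge I$, then $\chi\ge R^{-C}\sigma^{d+2}$.
\end{lemma}

\begin{proof}
We show that, with probability at least $R^{-C}$, a whole ball of radius at least $R^{-C}\sigma$ fires early by a time at least $R^{-C}\sigma$.

The hypothesis means that $TI^{4-d/2}\ge1$. It implies $d\le7$, $\sigma\ge T^{-1/7}\ge R^{14}$, and Case B. Choose a starting time $j\asymp r_*$ such that whp all $\tau_x\le t_*+j/2$. By (\ref{stand}), $j/I\le CR^{-45}$.

\emph{Coordinates.} Let $J=[I/3,I/2]$. Divide the torus into cubes $\Omega$ whose side $\ell$ is a power of two in $[R\sqrt I,2R\sqrt I]$. Put
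\[
z_\Omega=(|J|\ell^d)^{-1/2}\sum_{x\in\Omega}\int_JdB_x,\qquad \lambda=\big(2T/(|J|\ell^d)\big)^{1/2}.
\]
The $z_\Omega$ are independent standard Gaussian variables, and whp $\|z\|_\infty\le R$. Driving the system by $B$ is the same as driving it by a remainder $B^\perp$, independent of $z$, and adding the drift $\lambda z_\Omega$ on $J\times\Omega$. Note that $\lambda I^3\asymp\sigma R^{-d/2}$.

Let $\theta$ be a starting time close to $c_1\lambda I^3/R$, where $c_1$ is a small constant. Then
\begin{equation}
R^2\le\theta=o(j),\qquad j/\theta\le R^{10}.
\label{theta}
\end{equation}
Put $t_2=I_*+\theta/4$, which lies in $[t_*,t_*+j]$. Since $\tau_0\ge t_*$ whp, Markov's inequality for $\tau_0-t_*$ gives
\begin{equation}
\Pp(\tau_0<t_2)\ge c\theta/j\ge cR^{-10}.
\label{markov}
\end{equation}

Let $u^\circ$ be the solution started at time $j$ and driven by $B^\perp$. Lemma~\ref{L3} applies about $u^{[j]}$ until time $t_*+j$, with $\vartheta\le CR\sigma=o(j)$ and $\kappa=o(1)$. Thus whp $|u^\circ|\le\delta'$ on $[I/3,t_*+j]$. Moreover, its propagator $G^\circ(t,s)$ has row sums $\asymp v(t-j)/v(s-j)$ and satisfies the corresponding bound (\ref{off}). These properties depend only on $B^\perp$, and we condition on a $B^\perp$ that has them.

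\emph{A convex auxiliary problem.} Let $C_2$ be large, and define
\[
\beta(t)=C_2\,j\,v(t)\quad(I/3\le t\le t_*),\qquad \beta(t)=\beta_*\equiv R^{11}/j\quad(t_*<t\le t_2).
\]
Let $\bar f(w)=f(u^\circ+w)-f(u^\circ)$ for $|w|\le\beta(t)$, and continue it by its tangent lines outside this interval. Since $\beta=o(1)$ and $|u^\circ|\le\delta'$, the function $\bar f$ is convex. Also $|\bar f'-\sin u^\circ|\le\beta$.

For an arbitrary vector $z$, let $w^z$ solve
\[
\partial_tw=\Delta w+\bar f(w)+\lambda\sum_\Omega z_\Omega1_{J\times\Omega},\qquad w(I/3)=u(I/3)-u^\circ(I/3).
\]
The initial value depends only on $B^\perp$. By comparison, $w^z_x(t)$ is increasing in $z$. It is also convex in $z$, because a convex combination of solutions is a supersolution.

The gradient of $w^z_x(t)$ is localized, for every $z$ and every $t\in[t_*,t_2]$. To see this, write
\[
\partial_{z_\Omega}w^z_x(t)=\lambda\int_J\sum_{y\in\Omega}\big[\bar G(t,t_*)\bar G(t_*,r)\big]_{xy}dr ,
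\]
where $\bar G$ is the propagator with potential $\bar f'(w^z)$. The first factor is entrywise within $\exp(R^{11})$ of $G^\circ$. By (\ref{off}), the fraction of its row sum beyond distance $\sqrt I$ is at most $C\exp(2R^{11}-cR^{22})$. The second factor is within a constant of $G^\circ$, because $\int_{I/3}^{t_*}\beta\le C$. Its row sums are thus comparable to each other, and the fraction beyond distance $\ell/2$ is at most $C\e^{-cR}$. So at least half of the $\ell^1$ norm of the gradient lies on the $3^d$ cubes around $x$.

\emph{A tail estimate.} Let $D_n$ now denote the ball of radius $nRj$ about the origin. For $(t,x)\in[t_*,t_2]\times D_1$, let $\Psi_{t,x}(z)$ be the unique $s$ such that $w_x^{z-s\one}(t)=\beta_*/2$. It exists because the derivative in $s$ is bounded away from zero. The function $\Psi_{t,x}$ is convex, since its epigraph is a sublevel set of a convex function. Its gradient is a gradient of the above type, normalized in $\ell^1$. Hence $\Psi=\max_{t,x}\Psi_{t,x}$ is convex, and almost everywhere
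\[
\|\nabla\Psi\|_1=1,\qquad\|\nabla\Psi\|_2^2\ge c .
\]

We now use a variant of the anti-concentration bound for Gaussian maxima \cite{Nazarov,CCK}. Let $k:\mathbb R\to[0,1]$ be smooth and nondecreasing. The Laplacian of $\Psi$ in $z$ is a nonnegative measure. Gaussian integration by parts therefore gives
\[
c\,\E k'(\Psi-s)\le\E\big[k(\Psi-s)\,z\cdot\nabla\Psi\big]\le R\,\E k(\Psi-s)+\text{negligible}.
\]
Integrate this differential inequality over $0\le s\le1/R$, and let $k$ tend to the indicator of $(0,\infty)$. We obtain
\begin{equation}
\Pp(\Psi>1/R)\ge c\,\Pp(\Psi>0)-\text{negligible}.
\label{haz}
\end{equation}
We average (\ref{haz}) over $B^\perp$, and return to the true dynamics.

By (\ref{shift}) and Lemma~\ref{L3}, whp $u-u^\circ\asymp jv$ on $[I/3,t_*]$. The same holds if $z$ is replaced by $z-\one/R$. For large $C_2$, the modification of $f$ is therefore inactive until $t_*$ for both vectors. In particular, $w^z(t_*)=u(t_*)-u^\circ(t_*)$. For $\bar w=w^{z-\one/R}$, Lemma~\ref{L3} gives
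\begin{equation}
c/j\le\bar w(t_*)\le u(t_*)-u^\circ(t_*)-c\,\lambda I^3R^{-1}v(t_*).
\label{gap}
\end{equation}

\emph{Whp, $\tau_0<t_2$ implies $\Psi>0$.} Suppose that $\Psi\le0$. Then $0\le w^z\le\beta_*/2$ on $[t_*,t_2]\times D_1$, so $u^\circ+w^z$ solves the true equation there. By (b) and (\ref{strip}), $u_0\le u_0^\circ+w^z_0+o(1)<1$ on $[t_*,t_2]$. Hence $\tau_0\ge t_2$.

\emph{Whp, $\Psi>1/R$ implies that $u^{[\theta]}$ ignites in $[t_*,t_2]\times D_3$.} Suppose that there is no such ignition. We build a supersolution by a concave change of the unknown, a device taken from Ref.~\cite{BCMR}. Put $W=(u^{[\theta]}-u^\circ)/\psi^\circ$ and $\bar W=\bar w/\psi^\circ$. On $[t_*,t_2]\times D_3$ we have
\[
\psi^\circ\asymp j^{-2},\qquad 0<W\le W_{\max}\equiv Cj^2,\qquad q(\psi^\circ W)\ge c .
\]
At time $t_*$, both $W$ and $\bar W$ are $\asymp j$. By (\ref{shift}) and (\ref{gap}), $W-\bar W\ge c\theta$ at that time if $c_1$ is small. Thus, for some $b\asymp\theta/j^2$,
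\begin{equation}
1/\bar W(t_*)\ge1/W(t_*)+2b .
\label{init}
\end{equation}

Choose $a\asymp j^{-2}$ such that $a\ge\psi^\circ/q(\psi^\circ W)$ in the region, and define
\[
\frac1{\Phi(W)}=\frac1W+\Gamma(W),\qquad \Gamma(W)=b+a\log\frac{W_{\max}}W .
\]
By (\ref{theta}), $\Gamma\ge2a$, and $\Gamma(W(t_*))\le2b$. So (\ref{init}) gives $\Phi(W)\ge\bar W$ at time $t_*$. The derivative is
\[
\Phi'=\frac{1+aW}{(1+W\Gamma)^2}=(1+aW)\frac{\Phi^2}{W^2}.
\]
It decreases on $(0,W_{\max}]$, because $a(1+W\Gamma)\le2(\Gamma-a)(1+aW)$. Thus $\Phi$ is concave, and $\Phi'(W)\mathcal A^\circ W\ge\mathcal A^\circ\Phi(W)$. Since $0\le\Phi\le W$ and $q$ is $1$-Lipschitz, we also have $q(\psi^\circ\Phi)\le(1+aW)q(\psi^\circ W)$.

These facts show that $\Phi(W)$ is a supersolution of (\ref{ric}) in $D_2$. Furthermore, by (\ref{theta}),
\[
\psi^\circ\Phi(W)\le\psi^\circ/b\le C/\theta\le\beta_*/4 .
\]
Hence $\psi^\circ\Phi(W)$ is also a supersolution of the equation for $\bar w$. We have $\bar w\le\e^j$ everywhere, since $|\bar f(w)|\le|w|$. Tool (b) now gives $\bar w\le\beta_*/4+\e^{Cj-Rj}<\beta_*/2$ on $[t_*,t_2]\times D_1$. This means that $\Psi\le1/R$, as required.

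\emph{Conclusion.} By the two implications, (\ref{markov}) and (\ref{haz}), the solution $u^{[\theta]}$ ignites in $[t_*,t_2]\times D_3$ with probability at least $cR^{-10}$.

Let $D$ be the ball of radius $c\theta$ about the origin, with $c$ small. By (\ref{theta}), at most $R^C$ translates of $D$ cover $D_3$. By invariance under translations of space and time, $u$ itself ignites in $[t_*-\theta,t_2-\theta]\times D$ with probability at least $R^{-C}$. On this event, Lemma~\ref{L5} gives whp
\[
\tau_x\le t_2-3\theta/4=I_*-\theta/2\qquad\text{for all }x\in D .
\]
Since all covariances are nonnegative,
\[
|D|\,\chi\ge\Var\sum_{x\in D}\tau_x\ge R^{-C}\theta^2|D|^2 .
\]
Therefore $\chi\ge R^{-C}\theta^{d+2}\ge R^{-C'}\sigma^{d+2}$.
\end{proof}

This proves (\ref{goal}) and completes the proof of the theorem.

\paragraph{Concluding remarks:}

Three dimensions appear in the weak-noise result. For $d\ge6$, the law $I_*\asymp\epsilon^{-1/2}$ holds down to stretched-exponentially small $\epsilon$. The exponent $\gamma$ keeps its mean-field value throughout the range of the theorem exactly when $d\ge8$. The variance of the interval of a single element stays bounded in that range exactly when $d\ge10$. At $d=7$, in particular, the Ginzburg criterion is satisfied and the mean interval has its mean-field form, yet $\gamma=27/8$.

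The theorem does not describe the limit $\epsilon\to0$ at fixed $T$. Nucleation is expected to round the transition there \cite{KJ}, so some lower bound on $\epsilon$ should be unavoidable. For $d\le5$ our bound matches the predicted rounding scale $T^{4/(6-d)}$ up to a logarithmic factor. For $d\ge6$ we have not optimized the power $1/102$.

The exact logarithmic corrections and the limit law of the intervals remain open. In the regime of Lemma~\ref{L8}, the mechanism suggests an extreme-value law. The stationary sequence of intervals and the nearest-neighbor sine coupling are also not treated here. The sine coupling would require substitutes for the comparison principle and for the convexity used in step 8.

\begin{thebibliography}{99}
\bibitem{OS} H. Ohta and S. Sasa, \emph{Critical phenomena in globally coupled excitable elements}, arXiv:0805.4671.
\bibitem{SK} S. Shinomoto and Y. Kuramoto, Prog. Theor. Phys. \textbf{75}, 1105 (1986).
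\bibitem{IS2} M. Iwata and S. Sasa, \emph{Theoretical analysis for critical fluctuations of relaxation trajectory near a saddle-node bifurcation}, arXiv:1002.4239.
\bibitem{IS1} M. Iwata and S. Sasa, \emph{Scale-free patterns at a saddle-node bifurcation in a stochastic system}, arXiv:0806.1096.
\bibitem{KJ} A. B. Kolton and E. A. Jagla, \emph{Thermally rounded depinning of an elastic interface on a washboard potential}, arXiv:2008.00534.
\bibitem{UK} C. Unger and W. Klein, Phys. Rev. B \textbf{29}, 2698 (1984).
\bibitem{LBS} V. Lequin, G. Biroli, and C. Scalliet, \emph{Nucleation beyond equilibrium: fronts control invasion in bistable ecosystems}, arXiv:2608.05251.
\bibitem{Harris} T. E. Harris, Proc. Cambridge Philos. Soc. \textbf{56}, 13 (1960).
\bibitem{Borell} C. Borell, Invent. Math. \textbf{30}, 207 (1975).
\bibitem{Nash} J. Nash, Amer. J. Math. \textbf{80}, 931 (1958).
\bibitem{MMP} P. Michel, S. Mischler, and B. Perthame, J. Math. Pures Appl. \textbf{84}, 1235 (2005).
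\bibitem{Kaplan} S. Kaplan, Comm. Pure Appl. Math. \textbf{16}, 305 (1963).
\bibitem{AN} M. Aizenman and C. M. Newman, J. Stat. Phys. \textbf{36}, 107 (1984).
\bibitem{Nazarov} F. Nazarov, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1807} (Springer, 2003), p.~169.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov, and K. Kato, Probab. Theory Relat. Fields \textbf{162}, 47 (2015).
\bibitem{BCMR} H. Brezis, T. Cazenave, Y. Martel, and A. Ramiandrisoa, Adv. Differential Equations \textbf{1}, 73 (1996).
\end{thebibliography}

\end{document}
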